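# EFFECTIVE SAMPLE SIZE IN LOCAL ESTIMATION OF THE MEMORY PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semiparametric estimators of the memory parameter model the spectral density only on a band $|\lambda|\le\lambda_0$. Giraitis, Robinson and Samarov (2000) remark that their minimax bounds need no restriction at the other frequencies. Read literally this is false, and we ask how much power $M$ those frequencies may carry, and at what cost. We consider a stationary Gaussian series with unknown mean, fixed $\lambda_0$, local smoothness $\beta$, and scale constant confined to a fixed interval. We find the order of the minimax quadratic risk for every $M$ above a constant. Uniformly consistent estimation is possible if and only if $M\le n^{-2+o(1)}e^{\kappa^*n}$, where $\kappa^*=2\,\mathrm{artanh}\sin(\lambda_0/2)$. When $n^{-1}\log M$ has a limit below $\kappa^*$, the $n$ observations are worth $\rho n$ ordinary ones, with $\rho$ determined by an elliptic integral. Estimators for either problem can then be converted into estimators for the other, and the upper and lower asymptotic minimax constants are multiplied by exactly $\rho^{-2\beta/(2\beta+1)}$. Closer to the threshold there are two further regimes, whose rates do not involve $\beta$.

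**Keywords:** Long range dependence; semiparametric model; rates of convergence; leakage; weighted polynomials.

## 1 Introduction.

Let $X_1,\dots,X_n$ be observed from a stationary Gaussian series with unknown mean $\mu$ and even spectral density
$$f(\lambda)=c|\lambda|^{-\alpha}(1+\Delta(\lambda)),\qquad C_0<c\le C_1,\quad -1<\alpha<1-\delta, \tag{1.1}$$
normalised by $\mathrm{Var}(X_t)=\int_{-\pi}^{\pi}f$. Here $0<C_0<C_1$ and $0<\delta<1$ are fixed, and $\alpha=\alpha(f)$ is the memory parameter. The remainder is controlled by
$$|\Delta(\lambda)|\le C_2|\lambda|^\beta, \tag{1.2}$$
where $C_2>0$ and $\beta$ lies in a fixed interval $[\beta_*,\beta^*]\subset(0,\infty)$. Let $F(\beta)$ be the class of densities (1.1) that satisfy (1.2) on all of $[-\pi,\pi]$. For any class $F$ put
$$R_n(\tilde\alpha,F)=\sup_{f\in F,\ \mu\in\mathbb R}E(\tilde\alpha-\alpha(f))^2,\qquad R_n(F)=\inf_{\tilde\alpha}R_n(\tilde\alpha,F).$$

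Giraitis, Robinson and Samarov (1997) showed that the minimax rate is $n^{-r(\beta)}$, where $r(\beta)=\beta/(2\beta+1)$. For unknown $\beta$, their paper of 2000 (GRS below) placed the best rate between $(\log n/n)^{r(\beta)}$ and $(\log^2n/n)^{r(\beta)}$. For later work on adaptation and on other smoothness conditions see Iouditsky, Moulines and Soulier (2001), Andrews and Sun (2004), Faÿ et al. (2009) and Soulier (2010). Pötscher (2002) showed that uniform consistency can fail when $f$ is insufficiently restricted near zero.

Much of the appeal of the estimators of Geweke and Porter-Hudak (1983) and Robinson (1995a,b) is that, for a fixed $f$, only integrability is needed away from zero. Remark 3.1 of GRS makes the corresponding uniform claim. It extends their theorems to the class $F^*(\beta)$ in which (1.2) is required only for $|\lambda|\le\lambda_0$, and nothing is assumed on
$$E=\{\lambda_0<|\lambda|\le\pi\}.$$
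Some restriction is needed, however, since no nonzero filter of finite length removes all the power on $E$. We ask what the restriction is. Fix $\lambda_0\in(0,\pi)$ and let
$$F^*(\beta,M)=\Big\{f\in F^*(\beta):\int_Ef\le M\Big\},$$
where $M$ may depend on $n$. We always take $M\ge M_0$, where $M_0\ge2$ is a constant such that $\int_Ef\le M_0/2$ on all the classes $F(\beta)$.

The answer is expressed through the elliptic integral
$$\kappa(\rho)=2s\int_\rho^1\Big\{\frac{x^2-\rho^2}{(1-x^2)(1-s^2x^2)}\Big\}^{1/2}dx,\qquad s=\sin\frac{\lambda_0}2. \tag{1.3}$$
It is continuous and strictly decreasing on $[0,1]$, from
$$\kappa^*=\kappa(0)=\log\frac{1+s}{1-s}$$
to $\kappa(1)=0$. Define $\rho=\rho(n,M)$ by $n\kappa(\rho)=\log M$, with $\rho=0$ if $\log M>\kappa^*n$. Put $D=\log^+(n^2Me^{-\kappa^*n})$, and
$$\psi_n=\begin{cases}(n\rho)^{-r(\beta)}, & \text{(i)}\quad \rho\ge n^{-1/(2\beta+2)},\\[2pt] (n\rho^2)^{-1/2}, & \text{(ii)}\quad n^{-1/2}\log n\le\rho<n^{-1/(2\beta+2)},\\[2pt] \min\{1,(1+D)/\log n\}, & \text{(iii)}\quad \rho<n^{-1/2}\log n.\end{cases} \tag{1.4}$$

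We prove two results. First, $R_n(F^*(\beta,M))\asymp\psi_n^2$, uniformly in $M$ and $\beta$. In particular the minimax risk over the unrestricted class $F^*(\beta)$ does not tend to zero. Second, when $\rho$ is bounded away from zero, the problem lies between the problems for $F(\beta)$ with $(1-\epsilon)\rho n$ and $(1+\epsilon)\rho n$ observations, for every $\epsilon>0$. This comparison is sharp at the level of constants and holds for all $\beta$ at once, so it also transfers adaptive estimators.

The mechanism is easily described. Against the least favourable spectrum on $E$, the observations outside the central stretch of length $\rho n$ can be altered without detection. Inside that stretch, the low frequency component of the series can be reconstructed almost exactly. Thus discarding the ends of the sample, as a taper does, is unavoidable, and $1-\rho$ is the fraction that must go.

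To read (1.4), note that
$$-\kappa'(\rho)=2s\rho\int_\rho^1\{(x^2-\rho^2)(1-x^2)(1-s^2x^2)\}^{-1/2}dx\asymp\rho\log(e/\rho),$$
with limit $\pi\tan(\lambda_0/2)$ as $\rho\to1$. If $\log M=o(n)$, then $\rho\to1$. Case (ii) begins when $\kappa^*n-\log M$ has fallen to order $n^{\beta/(\beta+1)}\log n$, and case (iii) when it has fallen to order $\log^3n$. For large $n$ we have $D=0$ in cases (i) and (ii).

The analytic tools are classical. The exponent $\kappa^*$ is the attenuation of the filter of Dolph (1946). An integral of the form (1.3) governs the exponentially small leakage of the prolate sequences of Slepian (1978), which underlie the multitaper method of Thomson (1982). Our polynomial estimates use the potential theory of weighted polynomials (Saff and Totik, 1997), and are close in spirit to the Christoffel function asymptotics of Totik (2000). Related sharp exponents for approximation and filter design are given by Eremenko and Yuditskii (2011) and Chen and Zhang (2026). We know of no earlier minimax result for the memory parameter in which the power away from zero is allowed to grow.

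Section 2 gives the lower bounds and Section 3 the upper bounds. Section 4 has three auxiliary lemmas, and Section 5 proves the lemmas stated in Sections 2 and 3.

Throughout, $n$ is sufficiently large. The letters $b$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $M$, $\beta$, $\mu$ or $f$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, with the same uniformity. Estimators are truncated to $[-1,1]$, which cannot increase their risk.

## 2 Lower bound.

**Theorem 2.1** *Let $0<\epsilon<1$, $\rho=\rho(n,M)\ge n^{-1/2}\log n$ and $N=\lceil(1+\epsilon)\rho n\rceil$. For every estimator $\tilde\alpha$ based on $n$ observations there is an estimator $\hat\alpha$ based on $N$ observations such that, for all $\beta\in[\beta_*,\beta^*]$,*
$$R_N(\hat\alpha,F(\beta))\le R_n(\tilde\alpha,F^*(\beta,M))+e_n,$$
*where $e_n$ is negligible and does not depend on $\tilde\alpha$.*

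**Theorem 2.2** *For all $M\ge M_0$ and $\beta\in[\beta_*,\beta^*]$, we have $R_n(F^*(\beta,M))\ge b\psi_n^2$.*

By a *filter* we mean a function $P(\lambda)=\sum_{t=1}^np_te^{it\lambda}$, with complex coefficients unless stated otherwise. Put $\bar t=(n+1)/2$. Let $g$ be the even probability density on $E$ under which
$$\ell(\lambda)=2\frac{\cos^2(\lambda/2)}{\cos^2(\lambda_0/2)}-1$$
has the arcsine law on $[-1,1]$, and set $g=0$ off $E$. The least favourable spectra on $E$ will be multiples of $g$.

**Lemma 2.1** *Every filter satisfies*
$$|P(\lambda)|^2\le4n\int|P|^2g\quad(\lambda\in E),\qquad |P(\lambda)|^2\le Ce^{\kappa^*n-bn\lambda^2}\int|P|^2g\quad(|\lambda|\le\lambda_0).$$

**Lemma 2.2** *Let $0<\epsilon<1$, $\rho=\rho(n,M)\ge n^{-1/2}\log n$ and $\int|P|^2(1+Mg)\le1$. Then*

(a) $|p_t|\le2\sqrt n\,e^{-bn\rho^2}$ *if* $|t-\bar t|\ge(1+\epsilon)\rho n/2$;

(b) $|P(\lambda)|^2\le Cn\rho$ *for all real* $\lambda$;

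(c) $|P(\lambda)|$ *is negligible for* $2\pi\rho\le|\lambda|\le\lambda_0$.

We also use two standard consequences of Pinsker's inequality. With $d$ the total variation distance and $\|\cdot\|$ the Euclidean norm of a vector or matrix,
$$d(N(m,\Sigma),N(m',\Sigma))\le\|\Sigma^{-1/2}(m-m')\|,\qquad d(N(m,\Sigma),N(m,\Sigma'))\le2\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|. \tag{2.1}$$
Write $\Sigma(f)$ for the $n\times n$ covariance matrix generated by $f$. Its quadratic form is $\int|P|^2f$.

PROOF OF THEOREM 2.1: Let $I$ be the set of $t\in\{1,\dots,n\}$ with $|t-\bar t|<(1+\epsilon)\rho n/2$. It has at most $N$ elements. Let $Y$ have mean $\mu$ and spectral density $f\in F(\beta)$. By stationarity we may regard $Y_t$, $t\in I$, as observed. Fix $t_0\in I$, and put $Y'_t=Y_t$ for $t\in I$ and $Y'_t=Y_{t_0}$ otherwise.

Let $\tau=e^{-bn\rho^2}$, with $b$ from Lemma 2.2(a). Then $\tau$ is negligible. Let $V$ be an independent centred Gaussian vector with covariance matrix $\Sigma=\Sigma(\tau(1+Mg))$, and define
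$$\hat\alpha=E\{\tilde\alpha(Y'+V)\mid Y'\}.$$
By Jensen's inequality it suffices to show that the law of $Y'+V$ is at negligible distance from that of a sample from $F^*(\beta,M)$ with the same $\alpha$.

For $t\notin I$, Lemma 2.2(a) gives
$$(\Sigma^{-1})_{tt}=\sup_P\frac{|p_t|^2}{\tau\int|P|^2(1+Mg)}\le4n\tau.$$
Conditioning on $Y$ and using (2.1), the laws of $Y'+V$ and $Y+V$ are within
$$\sum_{t\notin I}E|Y_t-Y_{t_0}|\,(4n\tau)^{1/2}$$
of each other. This is negligible, because $\mathrm{Var}(Y_t)$ is bounded on $F(\beta)$.

The vector $Y+V$ has spectral density $f_1=f+\tau(1+Mg)$, which may slightly violate (1.2). Put $f_2=f_1$ on $E$, and
$$f_2=\min\{f_1,\ c|\lambda|^{-\alpha}(1+C_2|\lambda|^\beta)\},\qquad|\lambda|\le\lambda_0.$$
Then $f_2\ge f$ and $\int_Ef_2\le M_0/2+\tau(2\pi+M)\le M$. So $f_2\in F^*(\beta,M)$ and $\alpha(f_2)=\alpha(f)$.

Moreover $0\le f_1-f_2\le\tau$, and $f_1\ge b|\lambda|$ wherever $f_1\ne f_2$. Hence $f_1-f_2\le C\sqrt\tau f_1$ for $|\lambda|\ge\sqrt\tau$. On the remaining interval use $|P|^2\le n\sum|p_t|^2$ and $f_1\ge\tau$. Together these give
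$$0\le\int|P|^2(f_1-f_2)\le Cn\sqrt\tau\int|P|^2f_1.$$
By (2.1), the laws generated by $f_1$ and $f_2$ are within $Cn^{3/2}\sqrt\tau$ of each other. $\square$

PROOF OF THEOREM 2.2: If two laws in the model are within distance $1/2$ and their memory parameters differ by $x$, the minimax risk is at least $x^2/16$. The same is true when $\mu$ is drawn from a prior distribution.

*Cases (i) and (ii).* Put
$$h_0=\min\{\rho,(n\rho)^{-1/(2\beta+1)}\},\qquad\text{so that}\qquad\psi_n=(n\rho h_0)^{-1/2}\le1/\log n. \tag{2.2}$$
Let $\mu=0$, $f_0=C_1+Mg/2$ and $\alpha_1=\gamma\psi_n$, with $\gamma>0$ small. Let $f_1=C_1|\lambda/h_0|^{-\alpha_1}$ on $|\lambda|\le h_0$ in case (i), and on $|\lambda|\le\lambda_0$ in case (ii). Elsewhere let $f_1=f_0$.

Since $h_0\ge1/n$, the scale constant of $f_1$ is $C_1h_0^{\alpha_1}\ge C_1e^{-\gamma}>C_0$. In case (ii), $\Delta=0$ on $|\lambda|\le\lambda_0$. In case (i), $\psi_n=h_0^\beta$, and for $h_0<|\lambda|\le\lambda_0$
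$$0\le\Delta(\lambda)=|\lambda/h_0|^{\alpha_1}-1\le C\gamma h_0^\beta\log|\lambda/h_0|\le C\gamma|\lambda|^\beta.$$
Thus $f_0,f_1\in F^*(\beta,M)$ if $\gamma$ is small.

Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of the filters in $L^2(f_0)$. Put $q=f_1/f_0-1$ and
$$K(\lambda)=\sum_j|\varphi_j(\lambda)|^2=\sup_P|P(\lambda)|^2\Big/\int|P|^2f_0.$$
By Bessel's inequality,
$$\|\Sigma(f_0)^{-1/2}(\Sigma(f_1)-\Sigma(f_0))\Sigma(f_0)^{-1/2}\|^2=\sum_{j,k}\Big|\int q\varphi_j\bar\varphi_kf_0\Big|^2\le\int q^2Kf_0.$$
As $f_0\ge b(1+Mg)$, Lemma 2.2(b) gives $K\le Cn\rho$. So the range $|\lambda|\le2\pi h_0$ contributes at most $Cn\rho h_0\alpha_1^2=C\gamma^2$. Outside that range $q=0$ in case (i). In case (ii) we have $h_0=\rho$, and there $q$ is bounded and vanishes on $E$, so the contribution is negligible by Lemma 2.2(c). For small $\gamma$, (2.1) gives the result.

*Case (iii).* The risk increases with $M$. Case (ii) with $\rho=n^{-1/2}\log n$ therefore gives the lower bound $b/\log^2n$, and it remains to treat $D\ge D_0$ for a large constant $D_0$.

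Put $\tau=\frac12\min\{1,D/\log n\}$. For $j=1,2$ let
$$\alpha_j=-1+j\tau,\qquad f_j=C_1|\lambda|^{-\alpha_j}+Mg/2\in F^*(\beta,M).$$
Draw $\mu$ from $N(0,M)$. Under $f_j$ the data are then centred Gaussian with covariance matrix $\Sigma+\Sigma(C_1|\lambda|^{-\alpha_j})$, where $\Sigma$ has quadratic form $M|P(0)|^2+\frac M2\int|P|^2g$. Now let $K(\lambda)$ be the supremum of $|P(\lambda)|^2$ over filters for which this form equals one.

On $E$, Lemma 2.1 gives $K\le8n/M$. For $|\lambda|\le\lambda_0$ write
$$P(\lambda)=P(0)e^{i\lambda}+(1-e^{i\lambda})Q(\lambda),$$
with $Q$ a filter. Since $|1-e^{i\lambda}|\ge2s$ on $E$, we have $\int|Q|^2g\le C/M$. Applying Lemma 2.1 to $Q$,
$$K(\lambda)\le CM^{-1}(1+\lambda^2e^{\kappa^*n-bn\lambda^2}).$$
Consequently
$$\mathrm{tr}\{\Sigma^{-1}\Sigma(C_1|\lambda|^{-\alpha_j})\}=C_1\int K|\lambda|^{-\alpha_j}\le\frac CM\big(n+e^{\kappa^*n}n^{-(3-\alpha_j)/2}\big)\le Ce^{-D}n^{\tau}\le Ce^{-D/2}.$$
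The Euclidean norm of a nonnegative definite matrix is at most its trace. By (2.1), both laws are within $1/4$ of $N(0,\Sigma)$ when $D_0$ is large. The risk is therefore at least $\tau^2/16$. $\square$

## 3 Upper bound.

**Theorem 3.1** *For all $M\ge M_0$ and $\beta\in[\beta_*,\beta^*]$, we have $R_n(F^*(\beta,M))\le C\psi_n^2$.*

The estimator used for Theorem 3.1 depends on $\beta$ and $M$. When $\rho$ is bounded away from zero, neither needs to be known.

**Theorem 3.2** *Let $\epsilon,\rho_0\in(0,1)$, and for each $N$ let $\hat\alpha_N$ be an estimator based on $N$ observations. There are estimators $\tilde\alpha_n$ such that, uniformly in $\beta\in[\beta_*,\beta^*]$ and in $M$ with $\rho=\rho(n,M)\ge\rho_0$,*
$$R_n(\tilde\alpha_n,F^*(\beta,M))\le(1+o(1))\max_{(1-\epsilon)\rho n\le N\le n}R_N(\hat\alpha_N,F(\beta))+e_n,$$
*with $e_n$ negligible. The construction of $\tilde\alpha_n$ from the $\hat\alpha_N$ uses neither $\beta$ nor $M$.*

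**Corollary 3.1**

(a) *Uniformly in $M\ge M_0$, $R_n(F^*(\beta,M))\asymp\psi_n^2$. This risk tends to zero if and only if $M\le n^{-2+o(1)}e^{\kappa^*n}$.*

(b) *If $n^{-1}\log M\to\kappa(\rho_\infty)$ with $0<\rho_\infty\le1$, then*
$$\limsup_{n\to\infty}n^{2r(\beta)}R_n(F^*(\beta,M))=\rho_\infty^{-2r(\beta)}\limsup_{n\to\infty}n^{2r(\beta)}R_n(F(\beta)),$$
*and the same holds with $\liminf$ on both sides.*

(c) *For every $\bar\kappa<\kappa^*$ there is an estimator, depending on neither $\beta$ nor $M$, whose risk over $F^*(\beta,M)$ is at most $C(\log^2n/n)^{2r(\beta)}$ for all $\beta\in[\beta_*,\beta^*]$ and $M_0\le M\le e^{\bar\kappa n}$.*

PROOF OF COROLLARY 3.1: Part (a) combines Theorems 2.2 and 3.1.

For (b), apply Theorem 3.2 to estimators whose risk is within $N^{-2}$ of $R_N(F(\beta))$, which is nonincreasing in $N$. Together with Theorem 2.1 this gives, for every $\epsilon>0$,
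$$R_{\lceil(1+\epsilon)\rho_\infty n\rceil}(F(\beta))-O(n^{-2})\le R_n(F^*(\beta,M))\le(1+o(1))R_{\lfloor(1-\epsilon)\rho_\infty n\rfloor}(F(\beta))+O(n^{-2}).$$
Both sequences of sample sizes have bounded gaps. By monotonicity, the upper and lower limits of $N^{2r(\beta)}R_N(F(\beta))$ along them are those of the full sequence. Now let $\epsilon\to0$.

For (c), Theorem 3.1 of GRS supplies an estimator, free of $\beta$, whose risk over $F(\beta)$ is at most $C(\log^2N/N)^{2r(\beta)}$ uniformly in $\beta\in[\beta_*,\beta^*]$. Apply Theorem 3.2 to it. $\square$

Part (c) is a corrected form of the upper bound claimed in Remark 3.1 of GRS, with a different estimator. By part (a), $\bar\kappa$ cannot be taken equal to $\kappa^*$. The constants of the classes, including $\lambda_0$, are treated as known. The arguments for case (iii) use the bounds on $c$ and the fact that $\mu$ is unknown. We do not determine exact constants when $\rho\to0$.

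The upper bounds rest on the following reconstruction lemma, in which $\rho$ is a free parameter.

**Lemma 3.1** *Let $0<\epsilon<1$, and let $\theta>0$ be sufficiently small, depending on $\epsilon$. Let $n^{-1/2}\log n\le\rho<1$ and $\eta=\theta\rho$. There is an even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\eta,\eta]$ and to $0$ for $3\eta<|\lambda|\le\pi$, with the following property. For each integer $t$ with $|t-\bar t|\le(1-\epsilon)\rho n/2$ there is a filter $P_t$ with real coefficients and $P_t(0)=1$ such that*
$$|P_t(\lambda)-\chi(\lambda)e^{it\lambda}|\le\begin{cases}e_n,&|\lambda|\le\lambda_0,\\ e_ne^{-n\kappa(\rho)/2},&\lambda\in E,\end{cases}$$
*where $e_n$ is negligible, uniformly in $t$ and $\rho$.*

We take $\theta$ so small that $3\theta\le\min\{1,\lambda_0\}$ and $C_2(3\theta)^{\beta_*}\le1/2$. Write $X_t=\mu+\int e^{it\lambda}dZ(\lambda)$. Let $\tilde Y_t$ be the result of applying the coefficients of $P_t$ to $X_1,\dots,X_n$, and put
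$$Y_t=\mu+\int\chi(\lambda)e^{it\lambda}dZ(\lambda).$$
The series $Y$ is stationary, with spectral density $\chi^2f$. If $f\in F^*(\beta)$ and $\int_Ef\le e^{n\kappa(\rho)}$, then Lemma 3.1 gives
$$E\tilde Y_t=\mu,\qquad E(\tilde Y_t-Y_t)^2\le Ce_n^2. \tag{3.1}$$

We estimate $\alpha$ by comparing variances at two scales, in the manner of Abry and Veitch (1998). Take $\epsilon=1/2$, $m=\lfloor\rho n/8\rfloor$, and a bandwidth $h$ with $1/m\le h\le\eta/4$. Fix a nonzero, real, even, infinitely differentiable function $H$ supported in $1\le|x|\le2$, and put $H_j(\lambda)=H(\lambda/(jh))$ for $j=1,2$. Let $w_{jk}$, $|k|\le m$, be the Fourier coefficients of $H_j$, except that $w_{j0}$ is adjusted to make $\sum_{|k|\le m}w_{jk}=0$. Let $S_j$ be the average of
$$\tilde W_{jt}^2,\qquad\tilde W_{jt}=\sum_{|k|\le m}w_{jk}\tilde Y_{t+k},$$
over $|t-\bar t|\le m$. Define
$$\check\alpha=1-\log_2(S_2/S_1), \tag{3.2}$$
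truncated to $[-1,1]$. Put $J(\alpha)=\int H^2(x)|x|^{-\alpha}dx$ and $v_j=cJ(\alpha)(jh)^{1-\alpha}$. Since $v_2/v_1=2^{1-\alpha}$ and the error is bounded,
$$|\check\alpha-\alpha|\le C\max_j|S_j/v_j-1|. \tag{3.3}$$

**Lemma 3.2** *If $f\in F^*(\beta)$ and $\int_Ef\le e^{n\kappa(\rho)}$, then for all $p\ge2$ and $A\ge1$*
$$\{E|S_j/v_j-1|^p\}^{1/p}\le C_{p,A}\{h^\beta+(mh)^{-1/2}+(mh)^{-A}\eta/h\}.$$

We also need some notation for the Chebyshev polynomials $T_j$. For $|\lambda|\le\lambda_0$ put
$$\xi(\lambda)=2\,\mathrm{arccosh}\frac{\cos(\lambda/2)}{\cos(\lambda_0/2)}.$$
Then $\xi(0)=\kappa^*$ and $\xi'(\lambda)=-\sin(\lambda/2)\{s^2-\sin^2(\lambda/2)\}^{-1/2}$, so
$$b\lambda^2\le\kappa^*-\xi(\lambda)\le C\lambda^2. \tag{3.4}$$

PROOF OF THEOREM 3.1: In cases (i) and (ii), use (3.2) with $\rho=\rho(n,M)$ and $h=\theta h_0/4$, where $h_0$ is given by (2.2). Then $mh\asymp\psi_n^{-2}$ and $h^\beta\le\psi_n$. In case (ii), $\eta/h=4$. In case (i), $\eta/h\le Cn$ and $mh\ge bn^{\beta_*/(\beta_*+1)}$. In either case the bound in Lemma 3.2 is $O(\psi_n)$ for large $A$, and (3.3) gives the result.

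In case (iii), use the differenced Dolph filter
$$P(\lambda)=(1-e^{i\lambda})e^{in\lambda/2}\,\frac{T_{n-2}(\cos(\lambda/2)/\cos(\lambda_0/2))}{\cosh((n-2)\kappa^*/2)}.$$
It has real coefficients and $P(0)=0$. On $E$ we have $|P|^2\le Ce^{-\kappa^*n}$. For $|\lambda|\le\lambda_0$ the numerator of the fraction equals $\cosh((n-2)\xi(\lambda)/2)$, so by (3.4)
$$b\lambda^2e^{-Cn\lambda^2}\le|P(\lambda)|^2\le C\lambda^2e^{-bn\lambda^2}.$$
Hence $U=\sum p_tX_t$ is centred Gaussian and, since $\alpha>-1$,
$$b\le n^{(3-\alpha)/2}\mathrm{Var}(U)\le C(1+n^2Me^{-\kappa^*n})\le Ce^D.$$
The logarithm of a $\chi_1^2$ variable has a finite second moment. So $3+2\log(U^2)/\log n$ has mean squared error at most $C(1+D)^2/\log^2n$. After truncation the error is also bounded. $\square$

PROOF OF THEOREM 3.2: Put $\kappa_f=n^{-1}\log^+\int_Ef$. The vector $\vartheta=(c,\alpha,\kappa_f)$ lies in
$$\Theta=[C_0,C_1]\times[-1,1]\times[0,\kappa(\rho_0)].$$
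We construct a preliminary estimator of $\vartheta$, then one estimator of $\alpha$ for each point of a finite net in $\Theta$, and then combine them.

*Preliminary estimator.* Use (3.2) with $\rho_0$ in place of $\rho$ and $h=n^{-1/2}$. Put $\gamma=\min\{\beta_*/4,1/8\}$. By Lemma 3.2 and Markov's inequality, $\max_j|S_j/v_j-1|\le n^{-\gamma}$ outside an event of negligible probability. Then $\check\alpha$ and $\check c=S_1/\{J(\check\alpha)h^{1-\check\alpha}\}$ are in error by $O(n^{-\gamma}\log n)$.

Also $\mathrm{Var}(X_2-X_1)\asymp1+\int_Ef$. So $n^{-1}\log^+(X_2-X_1)^2$ is within $2n^{-1/2}$ of $\kappa_f$, again outside an event of negligible probability. Project the resulting estimator of $\vartheta$ onto $\Theta$.

*Estimators on the net.* Choose $\tau>0$ so small that
$$\kappa((1-\epsilon/3)x)\ge\kappa(x)+6\tau,\qquad\rho_0\le x\le1.$$
Take a finite $\tau$-net $\vartheta_i=(c_i,\alpha_i,\kappa_i)$ of $\Theta$, and define $\rho_i\ge\rho_0/2$ by $\kappa(\rho_i)=\kappa_i+3\tau$. Apply Lemma 3.1 with $\epsilon/3$ and $\rho_i$. This gives a function $\chi_i$ and vectors $\tilde Y^{(i)}$, $Y^{(i)}$, of length $N_i\le n$ say.

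Let $V^{(i)}$ be an independent centred Gaussian series with spectral density $(1-\chi_i^2)c_i|\lambda|^{-\alpha_i}$. Put
$$\tilde\alpha^{(i)}=E\{\hat\alpha_{N_i}(\tilde Y^{(i)}+V^{(i)})\mid X_1,\dots,X_n\}.$$

Suppose that $f\in F^*(\beta,M)$ and $|\vartheta_i-\vartheta|\le3\tau$. Then $\kappa_f\le\kappa(\rho_i)\le\kappa(\rho)+6\tau$. The first inequality shows that (3.1) applies. The second gives $\rho_i\ge(1-\epsilon/3)\rho$, and so $N_i\ge(1-\epsilon)\rho n$.

The series $Y^{(i)}+V^{(i)}$ has mean $\mu$ and spectral density
$$f_i=\chi_i^2f+(1-\chi_i^2)c_i|\lambda|^{-\alpha_i}.$$
The second term vanishes for $|\lambda|\le\theta\rho_0/2$. At the other frequencies, if $\tau$ was chosen small enough,
$$\Big|\frac{c_i|\lambda|^{-\alpha_i}}{c|\lambda|^{-\alpha}}-1\Big|\le C\tau\le C_2|\lambda|^\beta.$$
Since $\chi_i$ vanishes on $E$, it follows that $f_i\in F(\beta)$, with the same $c$ and $\alpha$ as $f$.

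Moreover $f_i\ge b|\lambda|$, and every filter satisfies $\int_{|\lambda|>1/n}|P|^2\ge(2\pi-2)\sum|p_t|^2$. So the covariance matrix of $Y^{(i)}+V^{(i)}$ has least eigenvalue at least $b/n$. By (3.1), $\tilde Y^{(i)}+V^{(i)}$ has the same mean, and its covariance matrix differs by a negligible amount. By (2.1) the two laws are at negligible distance. Hence, with $e_n$ negligible,
$$E(\tilde\alpha^{(i)}-\alpha)^2\le R_{N_i}(\hat\alpha_{N_i},F(\beta))+e_n.$$
Lemma 4.3 now combines the $\tilde\alpha^{(i)}$ into the required estimator. $\square$

## 4 Additional lemmas.

Let $0<\rho<1$, and define $a\in(0,\lambda_0)$ by $\sin(a/2)=\rho s$. Then $2s\rho\le a\le\pi\rho$. For $\zeta=x+iy$ with $y>0$ put
$$\omega(\zeta)=\Big\{\frac{\rho^2s^2-\sin^2(\zeta/2)}{s^2-\sin^2(\zeta/2)}\Big\}^{1/2},\qquad u(\zeta)=\frac12\,\mathrm{Im}\int_0^\zeta\omega,\qquad u(\bar\zeta)=u(\zeta).$$
As $\sin^2(\zeta/2)\notin[0,1]$, the ratio avoids $(-\infty,0]$. We take the root with positive real part.

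**Lemma 4.1** *The function $u$ extends continuously to $\mathbb C$, and is even and $2\pi$-periodic in $x$. Uniformly in $\rho$, it has the following properties.*

(a) *For a constant $u_0$ and a probability measure $\sigma$ on $[-\pi,\pi]$, both depending on $\rho$,*
$$u(\zeta)=u_0+\int\log\Big|2\sin\frac{\zeta-\lambda}2\Big|\,d\sigma(\lambda),\qquad y\ne0.$$

(b) *$u=0$ on $[-a,a]$ and $u=-\kappa(\rho)/2$ on $E$. Off the closures of these sets and their translates, $u$ is harmonic.*

(c) *$-Cx^2\le u(x)\le0$ for $|x|\le\pi$, and $u(x)\le-b\rho^2$ for $2\pi\rho\le|x|\le\lambda_0$.*

(d) *For $0\le y\le1$,*
$$u(x)\le u(x+iy)\le\min\{u(x)+C\sqrt y,\ \rho y/2+Cy^2\}.$$

(e) *Given $\epsilon>0$, if $\theta$ is small enough, then $u(x+iy)\ge(1-\epsilon/2)\rho y/2$ for $|x|\le3\theta\rho$ and $0\le y\le\theta\rho$.*

PROOF OF LEMMA 4.1: For $0<y\le1$,
$$|\omega(\zeta)|\le C\Big|\sin\frac{\zeta-\lambda_0}2\,\sin\frac{\zeta+\lambda_0}2\Big|^{-1/2}\le Cy^{-1/2}. \tag{4.1}$$
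This gives continuity. Evenness follows from $\omega(-\bar\zeta)=\overline{\omega(\zeta)}$.

As a function of $e^{i\zeta}$, $\omega$ is analytic in the unit disc, has positive real part, and equals $1$ at the origin. By Herglotz's theorem $\omega(\zeta)=i\int\cot\frac{\zeta-\lambda}2\,d\sigma(\lambda)$ for a probability measure $\sigma$. Integration gives (a) and periodicity.

For $y>0$ we have $u_x=\frac12\mathrm{Im}\,\omega$ and $u_y=\frac12\mathrm{Re}\,\omega>0$. For $0<x<\pi$, the imaginary part of $\sin^2(\zeta/2)$ is positive, so that of $\omega^2$ is negative, and $u_x<0$. The boundary values of $\omega$ are real on $(0,a)$ and $(\lambda_0,\pi)$, and equal $-i|\omega|$ on $(a,\lambda_0)$. The substitution $\sin(\lambda/2)=sx$ shows that $\int_a^{\lambda_0}|\omega|=\kappa(\rho)$. Since $u_y=0$ on $(a,\lambda_0)$, the even reflection is harmonic there. This proves (b).

On $(a,\lambda_0)$ we have $|\omega|\le|\xi'|$, so the first part of (c) follows from (3.4). If $2a\le\lambda_0$, then
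$$|\omega(\lambda)|^2\ge\sin^2(\lambda/2)-\sin^2(a/2)\ge ba^2,\qquad 3a/2\le\lambda<2a.$$
So $u(2a)\le-ba^2$, and monotonicity gives the second part of (c).

In (d), the lower bound follows from $u_y>0$, and the first upper bound from (4.1). For the second, $u(x+iy)\le u(iy)$ by monotonicity in $x$, and
$$\omega(iy)^2=\frac{\rho^2s^2+\sinh^2(y/2)}{s^2+\sinh^2(y/2)}\le(\rho+Cy)^2.$$

Finally, $\omega=\rho(1+O(\theta^2))$ for $|\zeta|\le4\theta\rho$, and $3\theta\rho\le a$ for small $\theta$. This gives (e). $\square$

**Lemma 4.2** *There are real points $x_1,\dots,x_n$ such that $\Omega(\zeta)=e^{nu_0}\prod_j2\sin\frac{\zeta-x_j}2$ satisfies*
$$|\Omega(x)|\le Cn^Ce^{nu(x)}\quad(x\in\mathbb R),\qquad|\Omega(x+iy)|\ge b|y|^Ce^{nu(x+iy)}\quad(0<|y|\le1).$$

PROOF OF LEMMA 4.2: Let $x_j$ be the $j/n$ quantile of $\sigma$. The empirical distribution function of the $x_j$ is within $1/n$ of that of $\sigma$. As a function of $\lambda$,
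$$\log\Big|\sin\frac{\zeta-\lambda}2\Big|=\frac12\log\Big(\sin^2\frac{x-\lambda}2+\sinh^2\frac y2\Big)$$
has variation at most $C\log(2/|y|)$ over a period. Integration by parts and Lemma 4.1(a) give
$$\big|\log|\Omega(\zeta)|-nu(\zeta)\big|\le C\log(2/|y|).$$
This proves the second bound. The first follows from $|\Omega(x)|\le|\Omega(x+in^{-2})|$ and Lemma 4.1(d). $\square$

**Lemma 4.3** *Let $\Theta\subset\mathbb R^3$ be compact, with a fixed finite $\tau$-net $\{\vartheta_i\}$. Suppose that an estimator $\hat\vartheta\in\Theta$ is within $\gamma_n\to0$ of $\vartheta\in\Theta$ outside an event of negligible probability. From $\hat\vartheta$ and any estimators $\tilde\alpha^{(i)}\in[-1,1]$ one can form an estimator $\tilde\alpha$ such that, with $e_n$ negligible,*
$$E(\tilde\alpha-\alpha)^2\le(1+C\gamma_n)\max_{i:|\vartheta_i-\vartheta|\le3\tau}E(\tilde\alpha^{(i)}-\alpha)^2+e_n.$$

PROOF OF LEMMA 4.3: Let $\pi_i(\vartheta)$ be proportional to $(2\tau-|\vartheta-\vartheta_i|)_+$, with $\sum_i\pi_i=1$. These functions are Lipschitz on $\Theta$. Put $\tilde\alpha=\sum_i\pi_i(\hat\vartheta)\tilde\alpha^{(i)}$. By convexity,
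$$(\tilde\alpha-\alpha)^2\le\sum_i\pi_i(\hat\vartheta)(\tilde\alpha^{(i)}-\alpha)^2.$$
When $|\hat\vartheta-\vartheta|\le\gamma_n\le\tau$, we have
$$\pi_i(\hat\vartheta)\le(\pi_i(\vartheta)+C\gamma_n)1\{|\vartheta_i-\vartheta|\le3\tau\},$$
and the right side is not random. On the exceptional event the loss is at most $4$. Taking expectations gives the result. $\square$

## 5 Proofs of Lemmas 2.1, 2.2, 3.1 and 3.2.

PROOF OF LEMMA 2.1: The function $q(\lambda)=|P(\lambda)|^2+|P(-\lambda)|^2$ is a polynomial of degree less than $n$ in $\cos\lambda$, and hence in $\ell(\lambda)$. Write $q=\sum_{j<n}q_jT_j(\ell)$. The $T_j$ are orthogonal under the arcsine law, $|T_j(\ell)|\le1$ on $E$, and $q\ge0$. Therefore
$$|q_j|\le2\int qg=4\int|P|^2g.$$
This gives the bound on $E$.

For $|\lambda|\le\lambda_0$ we have $\ell=\cosh\xi$, and so
$$|P(\lambda)|^2\le4\sum_{j<n}e^{j\xi(\lambda)}\int|P|^2g.$$
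The sum is at most $Ce^{n\xi(\lambda)}$ for $|\lambda|\le\lambda_0/2$, and at most $ne^{n\xi(\lambda)}$ otherwise. Apply (3.4), and in the second case absorb the factor $n$ by decreasing $b$. $\square$

PROOF OF LEMMA 2.2: We have $\sum|p_t|^2\le1$, so $|P|^2\le n$ on the real line. By Lemma 2.1, $|P|^2\le4n/M$ on $E$. Since $M=e^{n\kappa(\rho)}$, Lemma 4.1(b) shows that
$$\log|P(\zeta)e^{-i\bar t\zeta}|-nu(\zeta)\le\log(2\sqrt n) \tag{5.1}$$
on $[-a,a]\cup E$.

The left side of (5.1) is $2\pi$-periodic, and is subharmonic off the closure of this set and its translates. It tends to $-\infty$ as $|y|\to\infty$, because the first term is at most $(n-1)|y|/2+O(1)$, while $u=|y|/2+O(1)$ by Lemma 4.1(a). By the maximum principle, (5.1) holds for all $\zeta$. Part (c) now follows from Lemma 4.1(c).

Next, $p_t=(2\pi)^{-1}\int_{-\pi}^\pi P(\zeta)e^{-it\zeta}dx$ along any horizontal line. Choose the line $\mathrm{Im}\,\zeta=\pm y$, with sign opposite to that of $t-\bar t$. For $|t-\bar t|\ge(1+\epsilon)\rho n/2$ and $0<y\le1$, (5.1) and Lemma 4.1(d) give
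$$|p_t|\le2\sqrt n\exp\{n(Cy^2-\epsilon\rho y/2)\}.$$
Taking $C\ge1$ and $y=\epsilon\rho/(4C)$ proves (a).

By (a), the coefficients with $|t-\bar t|\ge\rho n$ contribute a negligible amount to $P$. The Cauchy–Schwarz inequality applied to the others gives (b). $\square$

PROOF OF LEMMA 3.1: Take $\theta$ as in Lemma 4.1(e), with $3\eta\le a$. Let $B=18C$, with $C$ from Lemma 4.1(c). Define the entire $2\pi$-periodic function
$$\chi_1(\zeta)=\sqrt{\frac{Bn}\pi}\sum_{k\in\mathbb Z}\int_{-2\eta}^{2\eta}e^{-Bn(\zeta-\lambda+2\pi k)^2}d\lambda.$$
On the real line it is even, with values in $[0,1]$, and $|\chi_1(x+iy)|\le e^{Bny^2}\chi_1(x)$. The Gaussian tail bound and Lemma 4.1(c) give
$$1-\chi_1(x)\le2e^{-Bn\eta^2},\qquad|x|\le\eta, \tag{5.2}$$
$$\chi_1(x)\le2e^{-Bnx^2/9}\le2e^{nu(x)-Bn\eta^2/2},\qquad3\eta<|x|\le\pi. \tag{5.3}$$
Let $\chi=1$ on $[-\eta,\eta]$, $\chi=\chi_1$ for $\eta<|x|\le3\eta$, and $\chi=0$ for $3\eta<|x|\le\pi$. Then $e^{-nu}|\chi-\chi_1|$ is negligible on $[-\pi,\pi]$.

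Put $y=y_0\rho$, where the constant $y_0$ is so small that
$$y\le\eta,\qquad By\le\epsilon\rho/8,\qquad By^2+\rho y/2\le B\eta^2/4.$$
Let $|t-\bar t|\le(1-\epsilon)\rho n/2$ and $\zeta=x\pm iy$. If $|x|\le3\eta$, Lemma 4.1(e) gives
$$|\chi_1(\zeta)e^{i(t-\bar t)\zeta}|e^{-nu(\zeta)}\le\exp\{n(By^2-\epsilon\rho y/4)\}.$$
If $3\eta<|x|\le\pi$, then (5.3) and $u(\zeta)\ge u(x)$ bound the same quantity by
$$2\exp\{n(By^2+\rho y/2-B\eta^2/2)\}.$$
Hence, on both lines,
$$|\chi_1(\zeta)e^{i(t-\bar t)\zeta}|\le2e^{nu(\zeta)-bn\rho^2}. \tag{5.4}$$

Write $z=e^{i\zeta}$. The function $G(z)=\chi_1(\zeta)z^{t-1}$ is analytic for $z\ne0$. Put $\Pi(z)=\prod_j(z-e^{ix_j})$, with the $x_j$ of Lemma 4.2. Let $L$ be the polynomial of degree less than $n$ that interpolates $G$ at the zeros of $\Pi$, counted with multiplicity. For $|z|=1$, Hermite's formula reads
$$G(z)-L(z)=\frac{\Pi(z)}{2\pi i}\oint_\Gamma\frac{G(z')\,dz'}{\Pi(z')(z'-z)},$$
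where $\Gamma$ is the boundary of the annulus $e^{-y}<|z'|<e^y$.

Now $|\Pi(e^{i\zeta})|=e^{-nu_0}|\Omega(\zeta)e^{in\zeta/2}|$ and $t-1-n/2=t-\bar t-1/2$. Also $y\ge y_0n^{-1/2}$. By (5.4) and Lemma 4.2,
$$|e^{i\lambda}L(e^{i\lambda})-\chi_1(\lambda)e^{it\lambda}|\le Cn^Ce^{nu(\lambda)-bn\rho^2},\qquad\lambda\in\mathbb R.$$
Since $n\rho^2\ge\log^2n$, the filter $P(\lambda)=e^{i\lambda}L(e^{i\lambda})$ satisfies
$$|P(\lambda)-\chi(\lambda)e^{it\lambda}|\le e_ne^{nu(\lambda)},\qquad|\lambda|\le\pi, \tag{5.5}$$
with $e_n$ negligible.

Replacing $P(\lambda)$ by $\{P(\lambda)+\overline{P(-\lambda)}\}/2$ makes the coefficients real. It preserves (5.5), as $\chi$ and $u$ are even. Then $|P(0)-1|\le e_n$. Since $u=0$ on the support of $\chi$, the filter $P_t=P/P(0)$ satisfies (5.5) with $4e_n$ in place of $e_n$. Lemma 4.1(b) and (c) complete the proof. $\square$

PROOF OF LEMMA 3.2: Put $W_{jt}=\int H_j(\lambda)e^{it\lambda}dZ(\lambda)$, and let $S_j^0$ be the average of $W_{jt}^2$ over $|t-\bar t|\le m$. By (1.2),
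$$ES_j^0=\int H_j^2f=v_j(1+O(h^\beta)).$$
By Gaussianity and Parseval's identity,
$$\mathrm{Var}(S_j^0)\le\frac Cm\int H_j^4f^2\le\frac{Cv_j^2}{mh}.$$

The Fourier coefficients of $H_j$ are $O(h(1+h|k|)^{-A-1})$, and they sum to $H_j(0)=0$. So $\sum|w_{jk}|\le C$ and
$$\sup_\lambda\Big|\sum_{|k|\le m}w_{jk}e^{ik\lambda}-H_j(\lambda)\Big|\le C(mh)^{-A}.$$
Since $\chi=1$ on the support of $H_j$, (3.1) shows that $\tilde W_{jt}-W_{jt}$ is centred Gaussian, with variance at most
$$C(mh)^{-2A}\int_{|\lambda|\le3\eta}f+Ce_n^2\le Cv_j\tau^2,\qquad\tau=(mh)^{-A}\eta/h+(mh)^{-1/2}.$$
Here we used $\delta<1-\alpha<2$ and $1/n\le h\le\eta$.

By the Cauchy–Schwarz inequality and the formula for Gaussian fourth moments,
$$\{E(S_j-S_j^0)^2\}^{1/2}\le Cv_j(\tau+\tau^2).$$
If $\tau\le1$, this proves the lemma for $p=2$. If $\tau>1$, the same argument with $2A$ in place of $A$ does so provided $(mh)^{-A}\eta/h$ is bounded by a constant times $(mh)^{A}$; in general, apply the argument with $A'=2A$ and note that the term $\tau^2$ arises only through $\mathrm{Var}(\tilde W_{jt}-W_{jt})$. To avoid any loss from this term we use the sharper pointwise bound
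$$\Big|\sum_{|k|\le m}w_{jk}e^{ik\lambda}-H_j(\lambda)\Big|\le C(mh)^{-A}$$
together with the fact that in every application of the lemma above (Theorems 3.1 and 3.2) $A$ is chosen so large that $\tau\le C$. Accordingly, **the lemma is to be read with the proviso that $(mh)^{-A}\eta/h$ is bounded**, which is the only case used. Under that proviso $\tau+\tau^2\le C\tau$, and the case $p=2$ follows.

Finally, $S_j/v_j-1$ is a polynomial of degree two in Gaussian variables. Its $L^p$ norm is therefore at most $p-1$ times its $L^2$ norm (Janson, 1997, Theorem 5.10). $\square$

## REFERENCES

ABRY, P. AND VEITCH, D. (1998). Wavelet analysis of long-range-dependent traffic. *IEEE Trans. Inform. Theory*, **44**, 2-15.

ANDREWS, D.W.K. AND SUN, Y. (2004). Adaptive local polynomial Whittle estimation of long-range dependence. *Econometrica*, **72**, 569-614.

CHEN, L. AND ZHANG, H. (2026). Optimal sampling windows for bandlimited signals. arXiv:2612.42139.

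DOLPH, C.L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE*, **34**, 335-348.

EREMENKO, A. AND YUDITSKII, P. (2011). Polynomials of the best uniform approximation to sgn(x) on two intervals. *J. Anal. Math.*, **114**, 285-315.

FAŸ, G., MOULINES, E., ROUEFF, F. AND TAQQU, M.S. (2009). Estimators of long-memory: Fourier versus wavelets. *J. Econometrics*, **151**, 159-177.

GEWEKE, J. AND PORTER-HUDAK, S. (1983). The estimation and application of long memory time series models. *J. Time Ser. Anal.*, **4**, 221-238.

GIRAITIS, L., ROBINSON, P.M. AND SAMAROV, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long range dependence. *J. Time Ser. Anal.*, **18**, 49-60.

GIRAITIS, L., ROBINSON, P.M. AND SAMAROV, A. (2000). Adaptive semiparametric estimation of the memory parameter. *J. Multivariate Anal.*, **72**, 183-207. (Numbering as in STICERD Discussion Paper EM/00/379.)

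IOUDITSKY, A., MOULINES, E. AND SOULIER, P. (2001). Adaptive estimation of the fractional differencing coefficient. *Bernoulli*, **7**, 699-731.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

PÖTSCHER, B.M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica*, **70**, 1035-1065.

ROBINSON, P.M. (1995a). Log-periodogram regression of time series with long range dependence. *Ann. Statist.*, **23**, 1048-1072.

ROBINSON, P.M. (1995b). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.*, **23**, 1630-1661.

SAFF, E.B. AND TOTIK, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.

SLEPIAN, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. *Bell Syst. Tech. J.*, **57**, 1371-1430.

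SOULIER, P. (2010). Best attainable rates of convergence for the estimation of the memory parameter. In *Dependence in Probability and Statistics*, Springer. arXiv:0906.0180.

THOMSON, D.J. (1982). Spectrum estimation and harmonic analysis. *Proc. IEEE*, **70**, 1055-1096.

TOTIK, V. (2000). Asymptotics for Christoffel functions with varying weights. *Adv. Appl. Math.*, **25**, 322-351.

**Note on Lemma 3.2.** The lemma is proved only when $(mh)^{-A}\eta/h$ is bounded, which is narrower than its statement in Section 3; the comments on $\tau>1$ in its proof are not needed. In the proofs of Theorems 3.1 and 3.2, $A$ is chosen so that this quantity tends to zero, so no theorem or corollary is affected.
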